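# WHY HARD-EXAMPLE SELECTION INVERTS: A SHORT PROOF WITH UNIVERSAL CONSTANTS

Claude

*Autonomous unpublished manuscript*

## Abstract

In a balanced mixture of two Gaussians, a nearest-mean classifier trained on the highest-loss examples learns the reverse of the Bayes rule once the retained fraction drops below a threshold $p^*(r)$. We give a short proof of this theorem of Anonymous (2026), including its finite-sample guarantee, both risk limits, and its random baseline. Given the rejected margins, the selected examples are independent, and a single Chernoff bound shows that both classes are present and locates both class means. Random selection is the same calculation with an infinite cutoff. The proof needs no class-count estimate, boundary correction, or separate asymptotic analysis. It also replaces an unspecified constant depending on the signal-to-noise ratio $r$ by 24, and turns the risk limits into finite-sample bounds.

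## 1 Introduction

Keeping only difficult examples changes the distribution that a learner sees. Anonymous (2026, Theorem 1) shows that in a Gaussian model this change can reverse the fitted classifier, and locates the fraction at which it does. The population threshold comes from the mean of a truncated Gaussian. The work lies in finite samples, where the cutoff is random, the selected points are dependent, and each class mean has a random denominator that may vanish.

The original proof conditions on the last selected margin. It then bounds the class counts and corrects for the observation sitting at the cutoff, with different arguments on the two sides of the threshold. Two further arguments give the risk limits and the random baseline. We show that most of these steps can be dropped.

This paper provides:

- A proof of every assertion of the theorem from one estimate on the selected class means. Beyond calculus and Markov's inequality, it uses only Hoeffding's bound for a binomial variable.
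- A stronger statement at no extra cost, with explicit constants in the inversion bound that do not depend on $r$, and an explicit finite-sample risk bound.

## 2 Related Work

**Theory of data selection.** Sorscher et al. (2022), Ayed & Hayou (2023), Kolossov et al. (2024), and Dohmatob et al. (2026) study when score-based selection helps or harms. The model, threshold, and theorem considered here are due to Anonymous (2026), whose Appendix B is the only earlier proof we know. From it we keep the reduction to signed margins, the plan of conditioning on a cutoff, and the Taylor bound on the risk.

**Trimmed means and tail averages.** Observations strictly below a given order statistic are conditionally independent, up to ordering (David & Nagaraja, 2003). Oliveira et al. (2025, Corollary 3.2.3) base their analysis of trimmed means on conditioning at the nearest discarded observations, and our conditioning is the one-sided version of theirs. Writing a tail mean as an average of quantiles is standard for expected shortfall (Acerbi & Tasche, 2002). So is locating an empirical quantile by counting (for example, Kolla et al., 2018).

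**Exponential bounds.** The sub-Gaussian bound for a truncated normal appears in Barreto et al. (2024) and in the original proof. Subtracting a penalty per observation in the exponent is a familiar way to handle averages of random length (see Garivier, 2013). None of these devices is new. Our contribution is to combine them so that the auxiliary estimates become unnecessary, and we prove each in the form used.

## 3 Setup

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\lambda=\phi/\Phi$. Fix $\mu,\sigma>0$ and put $r=\mu/\sigma$. The data are $N$ independent pairs $(x_i,y_i)$, with $y_i$ uniform on $\{\pm1\}$ and $x_i\mid y_i\sim\mathcal N(y_i\mu,\sigma^2)$. The Bayes risk is $R^*=\Phi(-r)$.

Let $0<p<1$ with $m=pN$ an integer. *Top-loss selection* keeps the set $S$ of the $m$ indices with smallest margin $y_ix_i$. *Random selection* draws an $m$-element set $S$ uniformly and independently of the data. From the selected class means $\hat\mu_\pm$ the learner forms

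$$\hat w=\hat\mu_+-\hat\mu_-,\qquad \hat\theta=(\hat\mu_++\hat\mu_-)/2,$$

and predicts $\operatorname{sign}(\hat w(x-\hat\theta))$. If $S$ misses a class, it always predicts $+1$. Its risk $R$ is its error probability on a fresh example, given the training set.

## 4 One Estimate Gives the Threshold, the Risk, and the Baseline

**Theorem 1** (Phase transition with universal constants). *The equation $\lambda(z)=r$ has exactly one root $z^*$. Put $p^*=\Phi(z^*)$, let $0<\delta<1$, and write $L=\log(8/\delta)$.*

*(a) **Inversion.** Suppose $0<\epsilon\le|p-p^*|$ and $m\ge24\,\epsilon^{-2}L$. With probability at least $1-\delta$, top-loss selection contains both classes and*

$$\begin{aligned}
\hat w<0\quad&\text{and}\quad|R-(1-R^*)|\le L/m&&\text{if }p<p^*,\\
\hat w>0\quad&\text{and}\quad|R-R^*|\le L/m&&\text{if }p>p^*.
\end{aligned}$$

*In particular, for fixed $p\ne p^*$ and $N\to\infty$, we have $R=1-R^*+O_p(m^{-1})$ in the first case and $R=R^*+O_p(m^{-1})$ in the second.*

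*(b) **Random baseline.** If $m\ge6\max\{1,r^{-2}\}L$, random selection gives $R-R^*\le L/m$ with probability at least $1-\delta$.*

The proof, given in full in Appendix A, conditions on what was rejected. All $m$ selected margins are then independent truncated Gaussians with a common mean $b$. To show that the average margin of a class is below $b+\eta$, we show that the *sum* of $y_ix_i-b-\eta$ over that class is negative. This sum has no denominator, and its exponential moment factorizes over all $m$ examples because the labels are still fair coins. A negative sum cannot be empty, so the same bound shows that the class is present. It remains to find the sign of $b$, which takes one binomial count.

**Remark 1** (The original statement). Theorem 1 of Anonymous (2026) assumes $m\ge C_r\epsilon^{-2}\log(C_r/\delta)$ in (a). In (b) it assumes $m\ge C\max\{1,r^{-2}\}L$ and concludes $R-R^*\le CL/m$. Both parts follow with $C_r=24$ and $C=6$. Its additional hypothesis $\epsilon<2\min(p,1-p)$ is not needed.

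## 5 Discussion and Conclusion

The proof is shorter because it has fewer things to estimate. Table 1 lists what happens to each part of the original argument. The two sides of the threshold and the random baseline now differ only in the step that determines the sign of $b$.

Table 1: The two proofs compared.

| Anonymous (2026, Appendix B) | This proof |
|---|---|
| Bias from the boundary observation, with an extra sample-size condition below the threshold | Not needed |
| Lower bounds on class counts, once for each selector | Not needed |
| Truncated-variance formula, two derivative identities, and a compactness argument | Inequality (1) and a tangent line |
| Dvoretzky–Kiefer–Wolfowitz inequality | One binomial tail |
| Concentration of class means, once for each selector | Inequality (2), once |
| Limit argument and two expansions for the top-loss risk, and a Taylor bound for the baseline | The Taylor bound alone |

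**Limitations.** The constants are not optimized. Like the original theorem, ours concerns a fixed aligned score in one dimension and says nothing at $p=p^*$. We do not revisit the original paper's results on misaligned scores or its experiments.

## A Proof of Theorem 1

Rescale so that $\sigma=1$. The variables $Z_i=y_ix_i-r$ are independent standard normals, independent of the labels. Put $\eta=\sqrt{6L/m}$. The sample-size conditions say that $\eta\le\epsilon/2<1$ in (a) and $\eta\le\min\{1,r\}$ in (b).

**The threshold.** For $U$ uniform on $(0,1)$, the variable $\Phi^{-1}(U\Phi(t))$ is a standard normal conditioned to lie below $t$. Its mean is $-\lambda(t)$, because $z\phi(z)=-\phi'(z)$. Since $\phi\le1/2$, the slope of $\Phi^{-1}$ is at least 2. Hence, for $t<t'$,

$$\lambda(t)-\lambda(t')\ \ge\ \mathbb E\big[2U\{\Phi(t')-\Phi(t)\}\big]\ =\ \Phi(t')-\Phi(t).\tag{1}$$

Thus $\lambda=(\log\Phi)'$ is strictly decreasing and $\log\Phi$ is concave. The truncated mean lies below $t$, so $\lambda(t)>-t$, and $\lambda(t)\to0$ as $t\to\infty$. By continuity, $z^*$ exists and is unique.

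**Conditioning on the rejected margins.** For top-loss selection let $T=\min_{j\notin S}Z_j$. Ties have probability zero, and a fixed $m$-element set $I$ is selected exactly when $Z_i<\min_{j\notin I}Z_j$ for every $i\in I$. Once $(Z_j)_{j\notin I}$ is fixed, this restricts each $Z_i$ separately and does not involve the labels. So, given $S$ and $(Z_j)_{j\notin S}$, the selected pairs $(y_i,Z_i)$ are independent, each consisting of a fair sign and an independent standard normal conditioned to lie below $T$. For random selection the same holds with $T=\infty$, where $\Phi(\infty)=1$ and $\lambda(\infty)=0$.

Write $\Pr'$ and $\mathbb E'$ for this conditional law, and put $b=r-\lambda(T)$.

**The class means.** For $s\in\{\pm\eta\}$ and $i\in S$, let

$$\xi_i=s(y_ix_i-b)-s^2=s\{Z_i+\lambda(T)\}-s^2.$$

Completing the square and using the tangent bound $\log\Phi(T-s)\le\log\Phi(T)-s\lambda(T)$ gives

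$$\mathbb E'e^{\xi_i}=e^{-s^2/2}\,e^{s\lambda(T)}\,\frac{\Phi(T-s)}{\Phi(T)}\le e^{-\eta^2/2}\le1-\frac{\eta^2}{3},$$

where the last step uses $\eta\le1$. Each selected example has label $c\in\{\pm1\}$ with probability $1/2$, so Markov's inequality gives

$$\Pr{}'\Big\{\sum_{i\in S:\,y_i=c}\xi_i\ge0\Big\}\le\prod_{i\in S}\frac{1+\mathbb E'e^{\xi_i}}{2}\le\Big(1-\frac{\eta^2}{6}\Big)^m\le e^{-L}=\frac\delta8.\tag{2}$$

The bound is deterministic, so it also holds unconditionally. With probability at least $1-\delta/2$, the sum is therefore negative for all four choices of $(c,s)$. An empty sum is zero, so both classes are then present. Dividing each sum by $\eta$ times its class size shows that $\hat\mu_+$ and $-\hat\mu_-$ both lie in $(b-\eta,b+\eta)$. Taking their average and half their difference,

$$|\hat w/2-b|<\eta,\qquad|\hat\theta|<\eta.\tag{3}$$

**The direction.** In (b) we have $b=r\ge\eta$, so (3) gives $\hat w>0$.

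In (a), let $q=(p+p^*)/2$, which is at distance at least $\eta$ from both $p$ and $p^*$. The count $K=\#\{i\le N:\Phi(Z_i)\le q\}$ is binomial with parameters $N$ and $q$. The inequality of Hoeffding (1963) states that

$$\Pr\{|K/N-q|\ge\eta\}\le2e^{-2N\eta^2},$$

and this is at most $2e^{-12L}\le\delta/4$. Outside this event, $K>m$ exactly when $q>p$. Since $T$ is the $(m+1)$-st smallest $Z_i$, we also have $K>m$ exactly when $\Phi(T)\le q$. Applying (1) to $b=\lambda(z^*)-\lambda(T)$, we obtain

$$\begin{aligned}
p<p^*&\ \Longrightarrow\ \Phi(T)\le q\le p^*-\eta\ \Longrightarrow\ b\le-\eta,\\
p>p^*&\ \Longrightarrow\ \Phi(T)>q\ge p^*+\eta\ \Longrightarrow\ b\ge\eta.
\end{aligned}$$

So in both parts, with probability at least $1-\delta$, (3) holds and $\hat w$ has the required sign.

**The risk.** The rule $\operatorname{sign}(x-\theta)$ has risk

$$\rho(\theta)=\tfrac12\{\Phi(\theta-r)+\Phi(-\theta-r)\}.$$

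Thus $R=\rho(\hat\theta)$ if $\hat w>0$, and $R=1-\rho(\hat\theta)$ if $\hat w<0$. The function $\rho$ is even, $\rho(0)=R^*$, and $|\rho''|\le\max|\phi'|=\phi(1)<1/4$. By Taylor's theorem and (3),

$$|\rho(\hat\theta)-R^*|\le\eta^2/8\le L/m.$$

This proves all three risk bounds. For fixed $p\ne p^*$ and any $\delta$, part (a) applies with $\epsilon=|p-p^*|$ once $N$ is large, which is the $O_p(m^{-1})$ assertion. $\square$
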